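\documentclass[12pt]{article}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\newtheorem{Defn}{Definition}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\medskip}
\newcommand{\Ex}{{\sf E}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lin}[1]{[\![#1]\!]}

\begin{document}

\title{Undecidable sets of Gaussian information matrices for a Wiener model
in coloured noise and a Wiener--Hammerstein model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahata and Schoukens showed that, for a Wiener model in white noise, finitely
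many parameters describe all information matrices generated by stationary
Gaussian inputs. We show that this fails already for first order moving
average noise. Our model is a very long delay followed by a quartic, with
noise filter $1-\rho z^{-1}$ for any fixed rational $\rho\in(0,1)$. For this
one model, no algorithm can decide whether a given rational matrix is the
information matrix of a stationary Gaussian input, and the set of these
matrices is not semialgebraic. We also construct one Wiener--Hammerstein model
in white noise for which it is undecidable whether a stationary Gaussian input
of at most unit power meets a given rational lower bound on the information
matrix. Some feasible bounds are met by no Gaussian input with a finite
dimensional linear state space description. All results concern exact
feasibility.
\\

\noindent
{\bf Keywords:} Wiener model identification, Information matrix, Gaussian
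input, Coloured noise, Undecidability.
\end{abstract}

\section{Introduction}

In this paper we establish a limit on how far the Gaussian information matrix
analysis of Mahata and Schoukens \cite{MS} can be extended. They consider a
rational linear system followed by a polynomial, and their information matrix
$\bJ$ is the one for white output noise. For stationary Gaussian inputs they
express $\bJ$ through the mean and covariance of a finite state vector. Thus
the set of admissible information matrices has a finite parameterization,
although the system has infinite memory. The design method of \cite{MSD} rests
on this fact.

Our motivation comes from the linear theory. There, finite parameterizations
are available with any rational noise filter, and the existence of a
power-limited input with $\bJ\succeq\bJ_0$ is a semidefinite feasibility
problem \cite{JH,Bombois}. For nonlinear systems, finite dimensional problems
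have been obtained by restricting both the memory and the number of input
levels \cite{Valenzuela,DeCock}. The Gaussian approach needs neither
restriction. It is therefore natural to try to carry it over to coloured
noise, or to models with a second linear block after the nonlinearity. We know
of no earlier result that obstructs either extension.

We show that both extensions lead to undecidable problems. For one fixed
Wiener model, with a quartic nonlinearity and a single noise zero in $(0,1)$,
exact membership in the set of admissible matrices is undecidable. For one
fixed Wiener--Hammerstein model in white noise, so is the feasibility of
$\bJ\succeq\bJ_0$ for Gaussian inputs under a power constraint. Both models
have very high order. The mechanism is that $\bJ$ contains finitely many
autocorrelations of an infinite nonnegative sequence, built from the squared
input covariances. These numbers can force the sequence to record an endless
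computation.

Simulating counter machines by piecewise linear dynamics is a standard source
of undecidability in control \cite{BT}, and we use this idea. We also use the
classical device of Sidon sets to keep products apart in an autocorrelation.
The closest results in spirit are the undecidability of the extension problem
for marginals of stationary random fields \cite{Pivato}, of the truncated
moment problem on $\mathbb{Z}^d$ for $d\ge13$ \cite{TMP}, and of membership in
quantum correlation sets of fixed size \cite{FMS}. In our problem the unknown
is only a scalar stationary Gaussian process in one time dimension, whose
truncated covariance problem is solved by a single Toeplitz inequality.

\section{Admissible information matrices and their decidability}

Section \ref{PRELIM} defines the models and records the case in which the
argument of \cite{MS} still applies. Section \ref{MAIN} states the results.
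The proofs are in the appendices.

\subsection{Model parameterization and noise}
\label{PRELIM}

The Wiener model is
\begin{equation}
y(t)=\wp(w(t))+H(z)e(t),\qquad w(t)=G(z)u(t),
\label{WIENER}
\end{equation}
where $G$ is stable and
\[
G(z)=\frac{g_0+g_1z^{-1}+\cdots+g_nz^{-n}}{1+a_1z^{-1}+\cdots+a_nz^{-n}},
\qquad
\wp(x)=\alpha_0+\cdots+\alpha_{m-1}x^{m-1}+x^m .
\]
Taking $\wp$ monic is one of the normalizations in \cite{MS}. The vector
$\vartheta$ collects the $m+2n+1$ free coefficients. The noise $e$ is white
Gaussian with unit variance and independent of $u$. The filter $H$ is known,
stable and stably invertible. The information matrix per sample is
\[
\bJ=\Ex\{\psi_t\psi_t^{\intercal}\},\qquad
\psi_t=H^{-1}(z)\,\frac{\partial\wp(w(t))}{\partial\vartheta},
\]
evaluated at the true parameters.

The Wiener--Hammerstein model is
\begin{equation}
y(t)=S(z)\wp(w(t))+e(t).
\label{WH}
\end{equation}
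Here $S$ is parameterized like $G$, with its own order, except that its last
numerator coefficient is fixed at $1$ to remove the scale ambiguity. For this
model $\psi_t$ is the gradient of $S(z)\wp(w(t))$ with respect to the free
coefficients of all three blocks.

\begin{Defn}
An input is a real stationary Gaussian process, with arbitrary mean and
spectral measure. A matrix is admissible if it equals $\bJ$ for some input. An
input is finitely generated if $u(t)=\eta+{\bf c}^{\intercal}\xi(t)$, where
$\xi$ is a zero mean stationary Gaussian vector process with
$\xi(t)={\bf A}\xi(t-1)+\epsilon(t)$, and $\epsilon(t)$ is independent of the
past of $\xi$ and may be degenerate.
\end{Defn}

Finitely generated inputs include ARMA processes, finite sums of sinusoids
with Gaussian coefficients, and independent sums of these. The following is a
routine extension of \cite{MS}, which we include for comparison.

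\begin{Pro}
\label{PRO_AR}
In \eqref{WIENER} let $H^{-1}$ be a polynomial in $z^{-1}$, so that the noise
is white or autoregressive. Then the set of pairs $(\bJ,\Ex u^2)$ is
semialgebraic, and each pair is attained by a finitely generated input. If the
true parameters and the coefficients of $H^{-1}$ are rational, then for
rational $\bJ_0$ one can decide whether $\bJ_0$ is admissible, and whether
some input has $\bJ\succeq\bJ_0$ and $\Ex u^2\le1$.
\end{Pro}

\pf See Appendix \ref{APP_D}. \feop

\subsection{Main theoretical results}
\label{MAIN}

\begin{Asm}
\label{ASM}
The number $\rho\in(0,1)$ is rational, $m=4$, and the true system is
\[
G(z)=z^{-n},\qquad \wp(x)=x^4-6x^2+3,\qquad H(z)=1-\rho z^{-1}.
\]
\end{Asm}

All $2n+5$ parameters are estimated. The system satisfies the stability,
minimality and identifiability conditions of \cite{MS}, so only the noise
differs from that setting.

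Let $\He_k$ be the monic Hermite polynomials, so that $\wp=\He_4$. Define
\begin{gather*}
h_k(t)=\He_k(w(t))\quad(0\le k\le3),\qquad f_0(t)=\He_4(w(t)),\\
f_i(t)=\He_3(w(t))\,w(t+i)\quad(0<|i|\le n).
\end{gather*}
For two of these signals write
$\ip{f}{g}=\sum_{\tau\in\mathbb{Z}}\rho^{|\tau|}\Ex\{f(\tau)g(0)\}$. Let $r$
be the covariance function of $u$, which is also that of $w$.

\begin{Lem}
\label{LEM_J}
Under Assumption \ref{ASM} the numbers $\ip{f}{g}$ are the entries of
$(1-\rho^2){\bf T}\bJ{\bf T}^{\intercal}$, for a fixed invertible rational
matrix ${\bf T}$. The conditions
\begin{equation}
\ip{h_0}{h_1}=\ip{h_0}{h_2}=0,\qquad \ip{h_2}{f_i}=0\quad(0<|i|\le n)
\label{CAL}
\end{equation}
hold if and only if $\Ex u=0$, $r(0)=1$ and $r(1)=\cdots=r(n)=0$. In that case
each $h_k$ is orthogonal at all lags to all the other signals,
$\Ex\{h_k(\tau)h_k(0)\}=k!\,r(\tau)^k$, and
\begin{equation}
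\Ex\{f_i(\tau)f_{-l}(0)\}
=6r(\tau)^3r(\tau+i+l)+18r(\tau)^2r(\tau+i)r(\tau+l).
\label{WICK}
\end{equation}
Moreover, put $q(\tau)=\rho^{\tau/2}r(\tau)^2$ for $\tau>0$ and $q(\tau)=0$
otherwise. Then $C(i)=\sum_\tau q(\tau)q(\tau+i)$ satisfies
\begin{equation}
C(0)=\frac{\ip{f_0}{f_0}-24}{48},\qquad
C(i)=\frac{\ip{f_i}{f_{-i}}-\frac14\ip{f_{2i}}{f_0}}
{18(\rho^{i/2}+\rho^{-i/2})}\quad(0<i\le n/2).
\label{AUTO}
\end{equation}
\end{Lem}

\pf See Appendix \ref{APP_A}. \feop

Recall that a set is recursively enumerable if some algorithm lists its
elements. A set that is not recursively enumerable is in particular
undecidable.

\begin{Thm}
\label{THM_1}
There is an integer $n$, independent of $\rho$, such that the following holds
under Assumption \ref{ASM}. The set of admissible matrices with rational
entries is not recursively enumerable. The set of all admissible matrices is
not semialgebraic, nor definable in any o-minimal expansion of the real field.
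\end{Thm}

\pf See Appendix \ref{APP_B}. \feop

\begin{Rem}
The second statement says in what sense there is no finite parameterization.
The admissible set is not the image of a semialgebraic set under a polynomial
or rational map, however many parameters are used. Since the real exponential
field is o-minimal \cite{Wilkie}, exponentials and logarithms do not help.
\end{Rem}

In experiment design one usually prescribes a lower bound on $\bJ$. The next
result treats such specifications.

\begin{Thm}
\label{THM_2}
Let $n$ be as in Theorem \ref{THM_1}, and let $\rho,G,\wp,H$ be as in
Assumption \ref{ASM}.
\begin{enumerate}
\item[(a)] There is a stable rational filter $F$ such that, for the Wiener
model \eqref{WIENER}, the set of rational pairs $(\bJ_0,b_0)$ for which some
input satisfies
\[
\bJ\succeq\bJ_0,\qquad \Ex u^2\le1,\qquad \Ex\{[F(z)\wp(w(t))]^2\}\le b_0
\]
is not recursively enumerable.
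\item[(b)] There is a stable $S$ with rational coefficients, modelled at its
minimal order, such that, for the Wiener--Hammerstein model \eqref{WH} in
white noise, the set of rational $\bJ_0$ for which some input satisfies
\[
\bJ\succeq\bJ_0,\qquad \Ex u^2\le1
\]
is not recursively enumerable.
\end{enumerate}
\end{Thm}

\pf See Appendix \ref{APP_C}. \feop

\begin{Cor}
\label{COR}
In each of the three problems in Theorems \ref{THM_1} and \ref{THM_2}, there
is a rational specification that is met by some input but by no finitely
generated input.
\end{Cor}

\pf See Appendix \ref{APP_D}. \feop

\begin{Rem}
Degenerate inputs are not the cause. Every input constructed in the proofs of
the two theorems has zero mean, unit variance and a continuous spectrum with
values in $[1/2,3/2]$. The theorems remain true if only such inputs are
allowed.
\end{Rem}

\begin{Rem}
The order $n$ is enormous, and we have not tried to reduce it. The theorems do
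not rule out approximate design, and they say nothing about maximizing
$\det(\bJ)$ under a power constraint alone. Our proof of Theorem
\ref{THM_2}(a) needs the weighted output power constraint, while part (b) has
no such constraint.
\end{Rem}

\section{Conclusions}

The finite parameterization of Gaussian information matrices in \cite{MS}
survives autoregressive noise. By Theorem \ref{THM_1} it does not survive a
single rational noise zero in $(0,1)$, however small, for a quartic model of
high order. By Theorem \ref{THM_2} a second linear block can make exact
feasibility of the standard design constraint undecidable, even in white
noise. We leave open the cases of quadratic and cubic nonlinearities, and of
noise filters whose zeros are all negative or nonreal.

\appendix

\section{Proof of Lemma \ref{LEM_J}}
\label{APP_A}

At the true parameters, $\partial w(t)/\partial g_l=w(t+n-l)$,
$\partial w(t)/\partial a_l=-w(t-l)$ and $\wp'=4\He_3$. So the gradient of
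$\wp(w(t))$ consists of $1,w,w^2,w^3$ and $\pm4\He_3(w(t))w(t+i)$ for
$|i|\le n$. Since $x\He_3=\He_4+3\He_2$, an invertible rational matrix
${\bf T}$ maps it to the vector of all $h_k$ and $f_i$. The impulse response
of $H^{-1}$ has autocorrelation $\rho^{|\tau|}/(1-\rho^2)$, which gives the
first claim.

The numbers $\ip{h_0}{h_1}$ and $\ip{h_0}{h_2}$ are positive multiples of
$\Ex w$ and $\Ex w^2-1$. Suppose both vanish. We use the standard rules for
Wick products of centred Gaussian variables \cite[Chapter 3]{Janson}. Wick
products of different degrees are orthogonal. The inner product of two of
equal degree is the sum, over all bijections between their factors, of the
products of the covariances. We have $h_k(t)={:}w(t)^k{:}$,
$f_0(t)={:}w(t)^4{:}$, and
\[
f_i(t)={:}w(t)^3w(t+i){:}+3r(i)h_2(t)\qquad(i\ne0).
\]
Hence $\ip{h_2}{f_i}=3r(i)\ip{h_2}{h_2}$ with $\ip{h_2}{h_2}>0$. This proves
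the equivalence.

Under \eqref{CAL} every $f_i$ is a Wick product of degree four. Of the $24$
bijections, $6$ match the last factor $w(\tau+i)$ with the last factor
$w(-l)$, and $18$ do not. This gives \eqref{WICK}. In particular
$\ip{f_0}{f_0}=24(1+2C(0))$, and
\[
\ip{f_i}{f_{-i}}-\tfrac14\ip{f_{2i}}{f_0}
=18\sum_\tau\rho^{|\tau|}r(\tau)^2r(\tau+i)^2 .
\]
For $0<i\le n/2$, a nonzero term has $\tau$ and $\tau+i$ both positive or both
negative. These two parts of the sum equal $\rho^{-i/2}C(i)$ and
$\rho^{i/2}C(i)$, which proves \eqref{AUTO}.

\section{Proof of Theorem \ref{THM_1}}
\label{APP_B}

We first describe the run of a machine by linear and complementarity
constraints on nonnegative sequences. We then express these constraints
through finitely many autocorrelations. Finally we perturb the run so that its
information matrix becomes rational.

\subsection{A counter machine with tolerances}

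By Minsky's theorem \cite[Chapter 14]{Minsky} there is a deterministic
two-counter machine for which the set
\[
\cN=\{j\in\mathbb{N}:\text{the machine started with counters $(j,0)$ never
halts}\}
\]
is not recursively enumerable. Fix such a machine. A transition $\pi$ consists
of a state, an expected test result (zero or positive) for each counter,
increments $\delta_1,\delta_2\in\{-1,0,1\}$, and a next state. There is
exactly one transition for each nonhalting state and pair of test results.
None leaves the halting state, and none decrements a zero counter. Let $\Pi_0$
be the set of transitions leaving the initial state, and $\Pi(\pi)$ the set
leaving the next state of $\pi$.

Fix a rational $\lambda\in(0,1)$, to be specified below. A \emph{variable} is
a nonnegative sequence indexed by $k\in\mathbb{Z}$. The \emph{basic} variables
are a start marker $s$, a unit $p$, a tolerance $d$, counters $x_1,x_2$, and a
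flag $\phi_\pi$ for each transition. We omit the argument $k$, and a prime
denotes the value at $k+1$. Whenever $s>0$ we require
\begin{equation}
p\ge \frac s2,\quad 100(j+1)d\le p,\quad |x_1-jp|\le d,\quad x_2\le d,\quad
\sum_{\pi\in\Pi_0}\phi_\pi\ge\frac s2 .
\label{START}
\end{equation}
Whenever $\phi_\pi>0$ we require, for $i=1,2$,
\begin{equation}
\begin{gathered}
x_i\le p/2\ \text{ if $\pi$ expects counter $i$ to be zero},\qquad
x_i\ge p/2\ \text{ otherwise},\\
d'\le\lambda d/2,\qquad |p'-\lambda p|\le\lambda d,\qquad
|x_i'-\lambda(x_i+\delta_ip)|\le\lambda d,\\
\sum_{\tilde\pi\in\Pi(\pi)}\phi'_{\tilde\pi}\ge\lambda\phi_\pi/2 .
\end{gathered}
\label{STEP}
\end{equation}
This is a finite list of rules of the form
``$\gamma(k)>0\Rightarrow\ell(k)\ge0$''. The guard $\gamma$ is a basic
variable, and $\ell(k)$ is a linear form in the basic variables at times $k$
and $k+1$. For each rule introduce a new variable $\beta$ and four
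\emph{slack} variables $\sigma_1,\ldots,\sigma_4$, and replace the rule by
\begin{equation}
\ell(k)+\beta(k)=\sigma_1(k)+\cdots+\sigma_4(k),\qquad\gamma(k)\beta(k)=0 .
\label{COMP}
\end{equation}
These two constraints imply the rule. The basic variables and the $\beta$'s
are called \emph{primary}. Add one \emph{idle} variable, which occurs in no
rule. Finally give each variable a \emph{twin}, and regard each of the two as
the twin of the other.

Let $X_1,\ldots,X_N$ be all the variables. The number $N$ does not depend on
$j$ or $\lambda$. A \emph{solution} is a choice of them in which twins are
equal and \eqref{COMP} holds for every rule and every $k$. Time shifts and
positive multiples of solutions are solutions.

\begin{Lem}
\label{LEM_MACHINE}
Let $j\in\mathbb{N}$.
\begin{enumerate}
\item[(i)] If there is a solution with $s\not\equiv0$, then $j\in\cN$.
\item[(ii)] If $j\in\cN$, there is a solution with $s(0)>0$ that vanishes for
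$k<-1$, has zero idle variable, and takes only values that are squares of
rationals. Its values at time $k$ are $O(k\lambda^k)$ as $k\to\infty$. For
some $c>0$, each slack sum in \eqref{COMP} is at least $c(\lambda/4)^k$ for
all $k\ge-1$.
\end{enumerate}
\end{Lem}

\pf (i) We may assume $s(0)>0$. The flag inequalities give an infinite chain
$\pi_0\in\Pi_0$, $\pi_{k+1}\in\Pi(\pi_k)$, with $\phi_{\pi_k}(k)>0$. Let
$c_i(k)$ be the integers obtained from $(j,0)$ by adding the increments of
$\pi_0,\ldots,\pi_{k-1}$. Write $\hat X(k)=\lambda^{-k}X(k)$, $p_0=p(0)>0$ and
$d_0=d(0)$.

By \eqref{STEP}, $\hat d(k)\le2^{-k}d_0$. So $\hat p(k)$ has a limit
$p_\infty$, with $|\hat p(k)-p_\infty|\le2^{1-k}d_0$, and all these numbers
lie in $[0.98p_0,1.02p_0]$. The error $|\hat x_i(k)-c_i(k)p_\infty|$ is at
most $(2j+1)d_0$ at $k=0$, and step $k$ increases it by at most
$3\cdot2^{-k}d_0$. Therefore
\[
|\hat x_i(k)-c_i(k)p_\infty|\le(2j+7)d_0\le0.07p_0 .
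\]
If $\pi_k$ expects counter $i$ to be zero, then $c_i(k)p_\infty\le0.58p_0$, so
$c_i(k)<1$. Otherwise $c_i(k)p_\infty\ge0.42p_0$, so $c_i(k)>0$. By induction
the $c_i(k)$ are nonnegative and the chain is the true run. That run is
therefore infinite.

(ii) Let $\pi_k$ and $c_i(k)$ describe the infinite run. For $k\ge0$ put
\[
p(k)=\phi_{\pi_k}(k)=\lambda^k,\qquad x_i(k)=c_i(k)\lambda^k,\qquad
d(k)=\frac{(\lambda/4)^k}{200(j+1)} .
\]
Put $s(0)=1$, and set all other basic values to zero. Inspection of
\eqref{START} and \eqref{STEP} shows that, for some small $c>0$, every rule
with a positive guard has $\ell(k)\ge2c(\lambda/4)^k$. Replace each positive
value by a positive rational square, with an error at most a sufficiently
small multiple of $(\lambda/4)^k$. These rules then still have
$\ell(k)\ge c(\lambda/4)^k$, and for them we put $\beta(k)=0$.

If the guard is zero and $k\ge-1$, let $\beta(k)$ be a rational square between
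$|\ell(k)|+\lambda^k$ and twice that number. In both cases $\ell(k)+\beta(k)$
is a positive rational. By Lagrange's theorem it is a sum of four rational
squares, which we take as the slack values. For $k<-1$ we have $\ell(k)=0$ and
take all values zero. Take the idle variable zero and copy all values to the
twins. The stated bounds follow, since $c_i(k)\le j+k$. \feop

\subsection{Encoding by autocorrelations}

Set
\[
L=4^{13N+1},\qquad n=12L,\qquad P=13L,\qquad\lambda=\rho^{L/2}/4 .
\]
This is the $n$ of Theorem \ref{THM_1}. We store the value $X_v(k)$ at the lag
\[
\omega(v,k)=kL+4^{\,v+N(k\bmod13)},\qquad 1\le v\le N,\quad k\in\mathbb{Z}.
\]
These lags are distinct multiples of $4$, and
$\omega(v,k+13)=\omega(v,k)+P$. Lags belonging to equal or consecutive times
differ by less than $2L$. The set $\Omega$ of all these lags has the following
property.
\begin{quote}
(S) If two triples from $\Omega$ have congruent sums modulo $P$, then they
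have the same residues modulo $P$, counted with multiplicity. The same holds
for pairs.
\end{quote}
To see this, reduce modulo $L$. Each sum becomes a sum of three powers of $4$
that is smaller than $L$. Its base $4$ digits determine the exponents, and an
exponent determines $v$ and $k\bmod13$. For pairs, add a common third element.

Given numbers $C(0),\ldots,C(6L)$, we define a linear functional $\lin{\cdot}$
on quadratic forms in the values at two consecutive times. The product of the
values stored at distinct lags $\omega,\omega'$ is sent to
$C(|\omega-\omega'|)$. The square of a value is treated as the product of that
value and its twin. Put
\[
Q_k=\sum_{\rm rules}\Big\{\big[\ell(k)+\beta(k)-\sigma_1(k)-\cdots
-\sigma_4(k)\big]^2+\gamma(k)\beta(k)\Big\},
\]
and consider the conditions
\begin{subequations}
\label{E}
\begin{gather}
C(i)=0\quad\text{for }0<i\le6L,\ i\notin\Omega-\Omega,\label{E1}\\
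C(0)=\sum_{k=0}^{12}\sum_{v=1}^N\lin{X_v(k)^2},\label{E2}\\
\sum_{k=0}^{12}\lin{Q_k}=0,\qquad\sum_{k=0}^{12}\lin{s(k)^2}>0.\label{E3}
\end{gather}
\end{subequations}
They are linear in $C$, and their coefficients are polynomials in $j$ over
$\mathbb{Q}$.

\begin{Lem}
\label{LEM_AUTO}
Let $j\in\mathbb{N}$, and let $q\in\ell^2(\mathbb{Z})$ be nonnegative with
autocorrelation $C$. If \eqref{E} holds, then $j\in\cN$. Conversely, \eqref{E}
holds if $q$ vanishes off $\Omega$ and $X_v(k)=q(\omega(v,k))$ is a solution
with $s\not\equiv0$.
\end{Lem}

\pf Assume \eqref{E}. Split the support of $q$ into \emph{clusters}, the
maximal runs in which consecutive points are at most $2L$ apart. We claim that
each cluster is contained in $t+\Omega$ or in $t-\Omega$ for some integer $t$.

Let $R$ be the set of residues of $\Omega$ modulo $P$. We use the following
consequence of (S).
\begin{quote}
($*$) Let $a\ne b$ and $a'\ne b'$ lie in $R$. If $(b-a)+(b'-a')$ is a nonzero
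element of $R-R$, then exactly one of $b=a'$ and $b'=a$ holds.
\end{quote}
Indeed, write the sum as $b''-a''$ with $a''\ne b''$. By (S) the multisets
$\{b,b',a''\}$ and $\{a,a',b''\}$ agree. So either $b''=b$, which forces
$b'=a$, or $b''=b'$, which forces $b=a'$. The two equalities together would
make the sum zero.

Let $\tau_l$ be the points of a cluster in increasing order. Since $q\ge0$,
condition \eqref{E1} shows that every sum of one, two or three consecutive
gaps lies in $\Omega-\Omega$. Such a sum is nonzero modulo $P$, because
$6L<P$. Write $\tau_{l+1}-\tau_l\equiv b_l-a_l$ with $a_l\ne b_l$ in $R$. By
($*$), two consecutive gaps are either \emph{forward} ($b_l=a_{l+1}$) or
\emph{backward} ($b_{l+1}=a_l$), and not both.

Suppose gaps $1,2$ are forward and gaps $2,3$ are backward. Then
$b_1=a_2=b_3$ and $b_2\ne a_1$, and the three gaps add up to
$(b_2-a_1)+(b_3-a_3)$. By ($*$), $b_2=a_3$ or $b_3=a_1$. The first would make
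gaps $2,3$ forward as well, and the second would give $b_1=a_1$. Both are
impossible. Exchanging the letters $a$ and $b$ excludes a backward pair
followed by a forward pair. So all pairs in the cluster have the same type. If
they are forward, $\tau_l-a_l$ is a constant $t$ modulo $P$, and the cluster
lies in $t+\Omega$. If they are backward, $\tau_l+b_l$ is a constant $t$, and
the cluster lies in $t-\Omega$. Clusters of one or two points lie in a
translate of $\Omega$ directly. This proves the claim.

For each cluster $\nu$ fix such a $t$ and sign. For $\omega\in\Omega$ let
$X^\nu(\omega)=q(t\pm\omega)$ if that point belongs to the cluster, and
$X^\nu(\omega)=0$ otherwise. Let $\omega\ne\omega'$ in $\Omega$ be at most
$2L$ apart. By (S), the only pairs in $\Omega$ with the same difference are
the translates of this pair by multiples of $P$. Two support points at most
$2L$ apart belong to the same cluster. Hence
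\begin{equation}
C(|\omega-\omega'|)=\sum_\nu\sum_{l\in\mathbb{Z}}
X^\nu(\omega+lP)X^\nu(\omega'+lP),\qquad
C(0)=\sum_\nu\sum_{\omega\in\Omega}X^\nu(\omega)^2 .
\label{SPLIT}
\end{equation}
Now \eqref{E2} says that the squared differences of twin values, summed over
all clusters and times, add up to zero. So twins are equal in every $X^\nu$.
By \eqref{SPLIT}, the first sum in \eqref{E3} is then
$\sum_\nu\sum_{k\in\mathbb{Z}}Q_k(X^\nu)$. Every term of every $Q_k(X^\nu)$ is
nonnegative, so every $X^\nu$ is a solution. The second condition in
\eqref{E3} shows that one of them has $s\not\equiv0$. Lemma
\ref{LEM_MACHINE}(i) gives $j\in\cN$.

For the converse, \eqref{E1} is clear. By (S), \eqref{SPLIT} holds with the
single solution $X$ in place of the $X^\nu$, and this gives \eqref{E2} and
\eqref{E3}. \feop

\subsection{Rational information matrices}

Let $\Omega_+=\{\omega\in\Omega:\omega>2n\}$. Call an input \emph{patterned}
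if it has zero mean and unit variance, and $r(\tau)=0$ for all $\tau>0$
outside $\Omega_+$. A patterned input satisfies \eqref{CAL} and
\begin{equation}
\ip{h_0}{h_0}=\frac{1+\rho}{1-\rho},\qquad
\ip{f_i}{f_i}=\tfrac14\ip{f_0}{f_0}\quad(0<|i|\le n).
\label{DIAG}
\end{equation}
The first identity holds for every input. For the second, put $l=-i$ in
\eqref{WICK}. The term $r(\tau)^2r(\tau+i)r(\tau-i)$ vanishes at $\tau=0$. It
also vanishes elsewhere, because by (S) the step of a three-term progression
in $\Omega$ is a multiple of $P>n$.

For any symmetric matrix $\bJ_0$, let $\ip{\cdot}{\cdot}_0$ denote the entries
of $(1-\rho^2){\bf T}\bJ_0{\bf T}^{\intercal}$.

\begin{Defn}
The matrix $\bJ_0$ is a $j$-certificate if these entries satisfy \eqref{CAL}
and \eqref{DIAG}, and the numbers $C(i)$ computed from them by \eqref{AUTO}
satisfy \eqref{E}.
\end{Defn}

For rational $\bJ_0$ and $j\in\mathbb{N}$ this property is decidable. The
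denominator in \eqref{AUTO} can be irrational only for odd $i$, and such $i$
occur only in \eqref{E1}.

Given a solution $X$ with $s\not\equiv0$ that vanishes for $k<39$, define
\[
r_X(\omega)=\rho^{-\omega/4}\sqrt{X_v(k)}\quad\text{for }
\omega=\omega(v,k)\in\Omega_+ .
\]
Put $r_X=0$ at the other positive lags, $r_X(0)=1$ and
$r_X(-\tau)=r_X(\tau)$. If $\sum_{\tau>0}r_X(\tau)<1/4$, the Fourier series of
$r_X$ is continuous with values in $[1/2,3/2]$. Then $r_X$ is the covariance
of a patterned input with $q(\omega(v,k))=X_v(k)$. By Lemmas \ref{LEM_J} and
\ref{LEM_AUTO}, its information matrix is a $j$-certificate.

It remains to make that matrix rational. A \emph{local quartic form} is a
series of monomials $r(\tau_1)r(\tau_2)r(\tau_3)r(\tau_4)$ with bounded
rational coefficients, where the $\tau_i$ lie in $\Omega_+$ and are at most
$2n$ apart. For a patterned input, \eqref{WICK} is a fixed integer at $\tau=0$
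and vanishes at other $\tau$ unless $|\tau|\in\Omega_+$. So, for any fixed
bounded rational weights $\kappa$,
\begin{equation}
\sum_\tau\kappa(\tau)\Ex\{f_i(\tau)f_l(0)\}
=\text{a rational constant}+\text{a local quartic form}.
\label{LOCAL}
\end{equation}

\begin{Lem}
\label{LEM_RAT}
Let $j\in\cN$, and let $M$ be a finite vector of local quartic forms. There is
a solution $X$ with $s\not\equiv0$, vanishing for $k<200$, such that
$\sum_{\tau>0}r_X(\tau)<1/8$ and $M(r_X)$ is rational.
\end{Lem}

\pf Delay the solution of Lemma \ref{LEM_MACHINE}(ii) by $201$ steps. By the
choice of $\lambda$, the values of $r=r_X$ belonging to time $k$ are
$O(\sqrt k\,2^{-k})$. They are rational, since $4$ divides every lag. After
multiplying $X$ by a small rational square we have
$\sum_{\tau>0}r(\tau)<1/8$.

List the positive values of the primary variables in order of time, with index
$\mu=1,2,\ldots$. Let $E$ be one of the linear equations in \eqref{COMP}, at
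one time, with positive slack sum. Let $c_{\mu E}$ be the term that value
$\mu$ contributes to the left side of $E$, divided by the slack sum. Then
$c_{\mu E}$ is rational and
\begin{equation}
\sum_\mu c_{\mu E}=1,\qquad c_{\mu E}=O(k4^k)\ \text{ for $E$ at time $k$}.
\label{SHARE}
\end{equation}
Every equation containing a positive primary value has positive slack sum. We
can therefore deform $X$ as follows. Multiply value $\mu$ by $1+t$, multiply
the four slack values of each equation $E$ containing it by $1+c_{\mu E}t$,
and do the same to their twins. For small $|t|$ the result is a solution with
the same support, and only finitely many values change. Let $\Gamma_\mu(t)$ be
the resulting change in $M$. Each affected $r(\tau)$ is multiplied by a factor
$\sqrt{1+ct}$ with $c$ rational. Hence $\Gamma_\mu$ is analytic near $0$, with
rational Taylor coefficients.

At lags belonging to time $k$ we have
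$r(\tau)\,\partial M/\partial r(\tau)=O(k^216^{-k})$. By \eqref{SHARE} the
following rearrangement is thus absolutely convergent, and Euler's identity
for quartic forms gives
\begin{equation}
\sum_\mu\Gamma_\mu'(0)=\frac12\sum_{\tau\in\Omega_+}r(\tau)
\frac{\partial M}{\partial r(\tau)}=2M(r).
\label{EULER}
\end{equation}
Let $U_K$ be the real span of the Taylor coefficients of all $\Gamma_\mu$ with
$\mu\ge K$. These finite dimensional spaces decrease, so they equal a fixed
space $U$ for $K\ge K_0$. The space $U$ has a rational basis. By
\eqref{EULER}, $M(r)+U$ contains the rational point
$\frac12\sum_{\mu<K_0}\Gamma_\mu'(0)$. Therefore rational points are dense in
$M(r)+U$.

Choose successively indices $\mu_l\ge K_0$ and arbitrarily small $t_l$, for
$1\le l\le\dim U$, with two properties. No equation and no monomial of $M$ is
affected by two of the deformations, and the vectors $\Gamma_{\mu_l}'(t_l)$
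are linearly independent. This is possible at each step. Otherwise, for all
large $\mu$, the vector $\Gamma_\mu'(t)$ would lie in one proper subspace of
$U$ for all small $t$, contradicting $U_K=U$.

Applying these deformations together changes $M(r)$ to
$M(r)+\sum_l\Gamma_{\mu_l}(t_l)$. By the inverse function theorem, this
expression covers an open subset of $M(r)+U$ as the $t_l$ vary slightly. That
subset contains a rational point. Small $t_l$ preserve the other required
properties. \feop

\begin{Lem}
\label{LEM_CERT}
If $j\in\cN$, then some patterned input has an information matrix that is a
rational $j$-certificate.
\end{Lem}

\pf By \eqref{LOCAL} and Lemma \ref{LEM_RAT} we can make all $\ip{f_i}{f_l}$
rational. By Lemma \ref{LEM_J}, the only entries that may still be irrational
are $\ip{h_k}{h_k}$ for $k=1,2,3$.

For $l=1,\ldots,4$ let $\omega_l$ and $\omega_l^*$ be the lags of the idle
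variable and its twin at time $39l$. Their difference does not depend on $l$.
For small $t_l>0$ set
\[
r(\omega_l)=t_l,\qquad r(\omega_l^*)=\rho^{(\omega_l-\omega_l^*)/4}t_l .
\]
This gives the idle variable and its twin equal values, so we still have a
solution. The four pairs are more than $2n$ away from each other and from the
rest of the support of $r$. Put $m_k=\sum_l\rho^{\omega_l}t_l^k$. Then
$\ip{h_k}{h_k}$ increases by a fixed positive rational multiple of $m_k$ for
$k=1,2,3$. Each entry between two of the $f_i$ changes by a fixed rational
multiple of $m_4$.

At distinct $t_l$, the Jacobian of $(m_1,\ldots,m_4)$ is a nonzero multiple of
a Vandermonde determinant. So we can choose arbitrarily small $t_l>0$ for
which $m_4$ and the three entries $\ip{h_k}{h_k}$ are all rational, and
$\sum_{\tau>0}r(\tau)<1/4$. \feop

\subsection{Completion of the proof}

Let $j\in\mathbb{N}$. If an admissible $j$-certificate exists, Lemmas
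\ref{LEM_J} and \ref{LEM_AUTO} give $j\in\cN$. If $j\in\cN$, Lemma
\ref{LEM_CERT} gives a rational admissible $j$-certificate. An algorithm
listing the rational admissible matrices could thus be used to list $\cN$, by
testing each listed matrix against each $j$. This is impossible.

Next let $j$ be real. Being a $j$-certificate is a semialgebraic condition on
$(\bJ_0,j)$. If the admissible set were definable in an o-minimal expansion of
the real field, so would be the set of real $j$ having an admissible
$j$-certificate. By the definition of o-minimality, that set would be a finite
union of points and intervals. Its intersection with $\mathbb{N}$ would be
finite or cofinite. But this intersection is $\cN$, a contradiction.

\section{Proof of Theorem \ref{THM_2}}
\label{APP_C}

\subsection{The Wiener model}

Let $\chi(\tau)=1$ if $\tau\ne0$ and $|\tau|\notin\Omega_+$, and
$\chi(\tau)=0$ otherwise. Choose rational numbers $\varepsilon>0$ and $\bar c$
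such that
\[
\Lambda(z)=\sum_\tau\rho^{|\tau|}\,[1+\varepsilon\chi(\tau)]\,z^{-\tau}
\]
satisfies $0<\Lambda<\bar c$ on the unit circle. This is possible because
$\Lambda$ is the Poisson kernel when $\varepsilon=0$. Put
$D(z)=1-\rho^Pz^{-P}$. Since $\chi$ is $P$-periodic for $\tau>2n$, the
function $|D|^2\Lambda$ is a trigonometric polynomial with rational
coefficients and degree at most $2n+P\le3P$. The Fej\'er--Riesz theorem gives
polynomials $N_1,N_2$ in $z^{-1}$, of degree at most $3P$ and with real
algebraic coefficients, such that
\[
F=N_1/D,\qquad\tilde F=N_2/D
\]
satisfy $|F|^2=\Lambda$ and $|\tilde F|^2=\bar c-\Lambda$. For every input
with zero mean and unit variance, $\Ex\{f_0(\tau)f_0(0)\}=24r(\tau)^4$. Hence
\begin{align}
\Ex\{(Ff_0)^2\}&=\ip{f_0}{f_0}
+24\varepsilon\sum_\tau\chi(\tau)\rho^{|\tau|}r(\tau)^4,\label{POW1}\\
\Ex\{(\tilde Ff_0)^2\}&=24\bar c-\Ex\{(Ff_0)^2\}.\label{POW2}
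\end{align}

\begin{Lem}
\label{LEM_LMI}
Let $j\in\mathbb{N}$, and let $\bJ_0$ be a $j$-certificate. Any input with
$\bJ\succeq\bJ_0$ has zero mean and unit variance. If such an input also has
$\Ex\{(Ff_0)^2\}\le\ip{f_0}{f_0}_0$, then $j\in\cN$.
\end{Lem}

\pf In a positive semidefinite matrix, a zero diagonal entry forces its whole
row to vanish. We apply this to $\ip{\cdot}{\cdot}-\ip{\cdot}{\cdot}_0$. The
diagonal entry at $h_0$ is zero by \eqref{DIAG}. So
$\ip{h_0}{h_1}=\ip{h_0}{h_2}=0$, which is the first claim.

Under the further hypothesis,
$\Ex\{(Ff_0)^2\}\le\ip{f_0}{f_0}_0\le\ip{f_0}{f_0}$. By \eqref{POW1} the input
is patterned and $\ip{f_0}{f_0}=\ip{f_0}{f_0}_0$. Both matrices now satisfy
\eqref{DIAG}, so their diagonal entries agree at every $f_i$. Hence
$\ip{f_i}{f_l}=\ip{f_i}{f_l}_0$ for all $i,l$. By \eqref{AUTO} the
autocorrelation of $q$ satisfies \eqref{E}, and Lemma \ref{LEM_AUTO} gives
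$j\in\cN$. \feop

By Lemmas \ref{LEM_CERT} and \ref{LEM_LMI} and by \eqref{POW1}, we have
$j\in\cN$ if and only if there is a rational $j$-certificate $\bJ_0$ for which
the pair $(\bJ_0,\ip{f_0}{f_0}_0)$ is feasible. An enumeration of the feasible
rational pairs would therefore yield an enumeration of $\cN$. This proves
part (a).

\subsection{The Wiener--Hammerstein model}

Let the true value of $S$ be $B/A$, where
\[
B(z)=z^{-2P}(z^{-P}-\rho^P),\qquad A(z)=H(z)D(z).
\]
As polynomials in $z^{-1}$, $B$ has all its zeros inside the unit circle and
$A$ has all its zeros outside. So they are coprime, and $S$ is stable with
minimal order $3P$. Its last numerator coefficient is $1$. On the unit circle
$|S|=1/|H|$. It follows that the information matrix $\bJ^{\rm WH}$ of
\eqref{WH} contains the matrix $\bJ$ of the Wiener model as a principal
submatrix.

After applying ${\bf T}$ to that block, the gradient consists of the signals
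$Sh_k$, the signals $Sf_i$, and $6P$ further filtered versions of $f_0$. The
last of these, together with $Sf_0$, span the signals
\[
\frac{A\,\delta B-B\,\delta A}{A^2}\,f_0 ,
\]
where $\delta A,\delta B$ are polynomials in $z^{-1}$ of degree at most $3P$
and $\delta A$ has no constant term. If the numerator vanishes, coprimeness
makes $(\delta B,\delta A)$ a constant multiple of $(B,A)$, hence zero.
Counting dimensions, the numerator ranges over all polynomials of degree at
most $6P$. Now $\tilde F=N_2H^2D/A^2$ has numerator degree at most
$4P+2\le6P$. So there is a fixed real algebraic vector ${\bf k}$ with
\[
{\bf k}^{\intercal}\bJ^{\rm WH}{\bf k}=\Ex\{(\tilde Ff_0)^2\}
\quad\text{for every input.}
\]
In the transformed coordinates it has no component on any $Sh_k$.

Call a symmetric matrix $\bJ_0^{\rm WH}$ an \emph{extended $j$-certificate} if
its Wiener block is a $j$-certificate and
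${\bf k}^{\intercal}\bJ_0^{\rm WH}{\bf k}=24\bar c-\ip{f_0}{f_0}_0$. This is
decidable for rational matrices.

Suppose an input has $\bJ^{\rm WH}\succeq\bJ_0^{\rm WH}$ for such a matrix. By
Lemma \ref{LEM_LMI} it has zero mean and unit variance. Testing the inequality
on ${\bf k}$ and using \eqref{POW2} gives
$\Ex\{(Ff_0)^2\}\le\ip{f_0}{f_0}_0$. Lemma \ref{LEM_LMI} then gives
$j\in\cN$.

Conversely let $j\in\cN$. For patterned inputs, every entry between two
filtered signals $f_i,f_l$ has the form \eqref{LOCAL}, where $\kappa$ is the
cross-correlation of two stable filters with rational coefficients. This
$\kappa$ is bounded. It is also rational, being obtained from the unique
solution of a Stein equation over $\mathbb{Q}$. Lemma \ref{LEM_RAT} gives a
patterned input for which all these entries are rational. By \eqref{POW1} and
\eqref{POW2}, its matrix $\bJ^{\rm WH}$ is an extended $j$-certificate. Only
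the three diagonal entries at $Sh_1,Sh_2,Sh_3$ can be irrational, and they
occur in none of the conditions. Rounding them down gives a rational extended
$j$-certificate $\bJ_0^{\rm WH}\preceq\bJ^{\rm WH}$, and the input has unit
power.

Thus $j\in\cN$ if and only if some rational extended $j$-certificate is
feasible. Part (b) follows as before.

\section{Proofs of Proposition \ref{PRO_AR} and Corollary \ref{COR}}
\label{APP_D}

Both proofs use the Tarski--Seidenberg theorem \cite{BPR}: projections of
semialgebraic sets are semialgebraic, and the first order theory of the real
field with real algebraic constants is decidable.

For the proposition, let $A_G$ be the denominator of $G$ and put
$\zeta=A_G^{-2}u$. The map $u\mapsto\zeta$ is a bijection of the set of
inputs. The signals $u(t)$ and $w(t)$, and all derivatives of $w(t)$ with
respect to the parameters, are linear in $\zeta(t),\ldots,\zeta(t-2n)$. So
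$\psi_t$ is a polynomial in $2n+1+\deg H^{-1}$ consecutive samples of $\zeta$.
Consequently $(\bJ,\Ex u^2)$ is a polynomial function of their mean and
Toeplitz covariance matrix. The mean is arbitrary. By Carath\'eodory's
theorem, every positive semidefinite Toeplitz matrix is the covariance matrix
of a finite sum of sinusoids. All the claims follow.

For the corollary, consider a finitely generated input. After removing
degenerate directions and changing coordinates, its state has identity
covariance. Then ${\bf I}-{\bf A}{\bf A}^{\intercal}\succeq0$ and
$r(\tau)={\bf c}^{\intercal}{\bf A}^{|\tau|}{\bf c}$. Conversely, every such
triple $(\eta,{\bf A},{\bf c})$ defines a finitely generated input.

Each matrix entry and each power in the three problems is a series
$\sum_\tau\kappa(\tau)p_\tau$. Here $p_\tau$ is a fixed polynomial in $\eta$,
in finitely many covariances $r(i)$, and in finitely many covariances
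$r(\tau+i)$. Each tail of $\kappa$ has the form
${\bf c}_0^{\intercal}{\bf A}_0^{|\tau|}{\bf b}_0$, with fixed algebraic data
and ${\bf A}_0$ stable. Summing the tails with the matrices
$({\bf I}-{\bf A}_0\otimes{\bf A}^{\otimes k})^{-1}$ expresses each series as
a computable rational function of $(\eta,{\bf A},{\bf c})$.

Feasibility is therefore decidable for each state dimension. So the rational
specifications met by finitely generated inputs form a recursively enumerable
set. By Theorems \ref{THM_1} and \ref{THM_2}, this set is a proper subset of
the feasible rational specifications.

\end{document}
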